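# Sparse regression in the $\ell_\infty$ norm: can regularization replace debiasing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether any regularized M-estimator, given the pooled data, is as accurate in the $\ell_\infty$ norm as a one-shot average of debiased lassos. For $s$-sparse regression with well-conditioned Gaussian designs and many more predictors than samples, we show that every convex M-estimator loses a factor $\sqrt s$. So does every nonconvex penalty, unless the fit absorbs the noise. This exception does occur: least squares over a suitable compact set, chosen before the data are seen, interpolates and attains the debiased rate.

## 1. Introduction

A distributed estimator is usually judged against the regularized M-estimator one would compute with all the data on one machine. Consider sparse regression with $N$ samples, $p$ predictors and $s$ nonzero coefficients. Lee et al. (2015) and Battey et al. (2018) meet this benchmark by averaging the debiased lassos of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). With a moderate number of machines, the average attains the minimax $\ell_\infty$ rate $(\log p/N)^{1/2}$. We reverse the comparison: *is there any centralized regularized M-estimator that is as accurate as the average?*

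For the lasso, Lounici (2008) obtained this rate under mutual incoherence. Without incoherence, small coefficients that are shrunk to zero can bias the estimate of a correlated coefficient. This effect motivates the double selection method of Belloni et al. (2014), and Ritov et al. (2014) and Hahn et al. (2018) discuss its Bayesian counterpart. It explains why familiar penalties fail, but leaves open whether a better penalty succeeds.

The lower bounds we know for whole classes of penalties concern other losses. Zhang et al. (2017) show that separable penalties have slow prediction rates on ill-conditioned designs. Celentano and Montanari (2022) bound the $\ell_2$ error of symmetric convex penalties when $p$ is proportional to $N$, and Tan et al. (2026) treat rotationally invariant designs. The coordinatewise lower bounds of Cai and Guo (2017), Javanmard and Montanari (2018) and Chen et al. (2026) apply to all estimators, so they do not separate regularization from debiasing.

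We answer the question without assuming separability or symmetry. Suppose each of $m$ machines holds $n=N/m$ samples. When $p\ge N^3$, $s\ge2$ and $s^2\log p=o(N)$, the worst-case errors have the following orders.

| Estimator | $\ell_\infty$ error |
|---|---|
| Averaged debiased lasso, $m\lesssim n/(s^2\log p)$ (Lee et al., 2015) | $(\log p/N)^{1/2}$ |
| Best convex M-estimator (Section 3) | $(s\log p/N)^{1/2}$ |
| Best smooth loss and arbitrary penalty, if the residuals keep a fixed fraction of the noise (Section 4) | $(s\log p/N)^{1/2}$ |
| Least squares over the best compact set (Section 5) | $(\log p/N)^{1/2}$ |

The lower bounds hide a signal below the detection boundary of Ingster et al. (2010), as do Cai and Guo (2017). In our instances, however, the confounding is strong enough to be read off the design. Debiasing uses this information, and we show that the M-estimators in the middle two rows cannot. The last row rests on the "digital sundial" theorem of Falconer (1986).

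## 2. Background on the lasso and the averaged debiased lasso

We observe $y=X\beta^*+\epsilon$, where $X\in\mathbf R^{N\times p}$, and assume

- **(A1)** the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[\frac12,2]$, and the rows of $\Sigma^{-1}$ are $s$-sparse;
- **(A2)** $\beta^*$ is $s$-sparse and $\|\beta^*\|_2\le1$;
- **(A3)** $\epsilon\sim\mathcal N(0,I_N)$ is independent of $X$.

Let $\mathcal P$ be the set of such pairs $(\beta^*,\Sigma)$. It is a subclass of the models of Lee et al. (2015), so our lower bounds also hold in their setting. The letters $c,C$ denote positive universal constants that may change from line to line.

On machine $k$, the debiased lasso is $\hat\beta_k+\frac1n\hat\Theta_kX_k^T(y_k-X_k\hat\beta_k)$, where $\hat\beta_k$ is the local lasso and $\hat\Theta_k$ is the approximate inverse of $\frac1nX_k^TX_k$ of Javanmard and Montanari (2014). Let $\bar\beta$ be the average of these estimators.

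**Lemma 2.1** (Lee et al., 2015, Theorem 3.2). *Under (A1)–(A3), if $m<p$ and $n\ge Cs\log p$, then with suitable tuning and probability at least $1-C/p$,*
$$
\|\bar\beta-\beta^*\|_\infty\le C\Bigl(\Bigl(\frac{\log p}N\Bigr)^{1/2}+\frac{s\log p}n\Bigr).
$$

**Lemma 2.2** (Bickel et al., 2009; Raskutti et al., 2010). *Under (A1)–(A3), if $N\ge Cs\log p$, then with suitable tuning and probability at least $1-C/p$, the centralized lasso satisfies*
$$
\|\hat\beta-\beta^*\|_2+N^{-1/2}\|X(\hat\beta-\beta^*)\|_2\le C\Bigl(\frac{s\log p}N\Bigr)^{1/2}.
$$

Since $\|\cdot\|_\infty\le\|\cdot\|_2$, Lemma 2.2 gives the upper bounds in the middle two rows of the table. Remark 3.7 of Lee et al. (2015) lists the faster $\ell_\infty$ rate $(\log p/N)^{1/2}$ for the centralized lasso. The next section shows that this rate needs further conditions on the design.

## 3. Convex M-estimators

Write $X=[x,Z]$, where $x$ is the first column. A *convex M-estimator* minimizes
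$$
\Psi(X\beta,\beta),\tag{3.1}
$$
where $\Psi:\mathbf R^N\times\mathbf R^p\to(-\infty,\infty]$ is closed and convex. We allow $\Psi$ to depend on $y$ and $Z$ in any measurable way, and we assume that the set of minimizers is almost surely nonempty and bounded.

The class includes the objectives $\sum_i\rho(y_i,(X\beta)_i)+R(\beta)$ with $\rho(y_i,\cdot)$ and $R$ closed and convex. It also includes the square-root lasso and minimum-norm interpolation. The penalty may be tailored to $\beta_1$, for instance by leaving it unpenalized.

**Theorem 3.1.** *Let $s\ge2$, $p\ge4sN$ and $s\log\frac p{sN}\le\frac N6$. For every convex M-estimator there is $(\beta^*,\Sigma)\in\mathcal P$ with*
$$
|\beta_1^*|\ge\frac1{80}\Bigl(\frac sN\log\frac p{sN}\Bigr)^{1/2}
$$
*under which, with probability at least $\frac1{10}$, a minimizer of (3.1) has $\hat\beta_1\beta_1^*\le0$.*

*Proof.* Convexity forces the sign of $\hat\beta_1$ to be decided by an affine function of $x$.

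**Lemma 3.2.** *For each $(y,Z)$ there is a nonzero $(v,v_0)\in\mathbf R^N\times\mathbf R$ with the following property. If the minimizers for the design $[x,Z]$ form a nonempty bounded set and none has $\hat\beta_1=0$, then all of them satisfy $\hat\beta_1(v^Tx+v_0)\ge0$.*

We construct four problems that share $(y,Z)$. Let
$$
k=s-1,\qquad q=\lfloor p/s\rfloor,\qquad \tau^2=\frac k{2N}\log\frac qN .
$$
The hypotheses give $\frac s{8N}\log\frac p{sN}\le\tau^2\le\frac1{12}$. Fix $k$ disjoint blocks of $q$ coordinates in $\mathbf R^{p-1}$. Let $\alpha$ have one nonzero entry in each block and vanish elsewhere. The positions and the values $\pm k^{-1/2}$ are uniform and independent.

Independently, let $W\in\mathbf R^{N\times(p-1)}$ and $g,y_0\in\mathbf R^N$ be independent and standard Gaussian. Put $\mu=(\tau/25,\tau\alpha)$ and
$$
y=(1+\|\mu\|_2^2)^{1/2}y_0,\quad Z=W+\tau y_0\alpha^T,\quad x^0=g+\frac\tau{25}y_0,\quad x^1=x^0-\frac12Z\alpha .
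$$
Given $\alpha$, the data $([x^0,Z],y)$ follow the linear model with unit noise variance and
$$
\Sigma=I+\mu\mu^T,\qquad\beta^*=(1+\|\mu\|_2^2)^{-1/2}\mu .
$$
In particular $\beta_1^*\ge\tau/28$, which is at least the bound in the theorem.

Next, $[x^1,Z]=[x^0,Z]A$ with $A=I-\frac12\binom0\alpha e_1^T$. This design has covariance $A^T\Sigma A$ and coefficients $A^{-1}\beta^*$, whose first entry is again $\beta_1^*$. The eigenvalues of $A^TA$ are $1$ and $(9\pm\sqrt{17})/8$, and both covariances equal the identity outside an $s\times s$ block. Hence both problems lie in $\mathcal P$. So do the problems with first columns $-x^0$ and $-x^1$, whose first coefficient is $-\beta_1^*$.

Suppose every minimizer has the correct, nonzero sign in all four problems. Lemma 3.2 gives $v^Tx^i\ge|v_0|$ for $i=0,1$. Thus $v\ne0$, and we may take $\|v\|_2=1$. Since
$$
\tfrac{23}{25}x^0+\tfrac2{25}x^1=g-\tfrac1{25}W\alpha,
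$$
we obtain
$$
v^Tg\ge\tfrac1{25}v^TW\alpha.\tag{3.2}
$$
The left side is standard normal and independent of $(y,Z,\alpha)$. The right side is small because $(y,Z)$ reveals little about $\alpha$.

**Lemma 3.3.** $\mathbf E\sup_{\|v\|_2=1}\mathbf E\bigl[\,|v^TW\alpha|\bigm|y,Z\bigr]\le6$.

Conditioning on $(y,Z)$ and using (3.2), we find that all four signs are correct with probability at most $\frac12+\frac6{25\sqrt{2\pi}}<\frac35$. So one of the four problems, for some value of $\alpha$, has failure probability at least $\frac1{10}$. ∎

**Remark 3.4.** Suppose $p\ge(sN)^{1+a}$ for a fixed $a>0$, and the conditions of Lemma 2.1 and Theorem 3.1 hold. Then the best $\ell_\infty$ rate of a convex M-estimator is $(s\log p/N)^{1/2}$. The averaged debiased lasso improves on this rate by a factor of order at least
$$
\min\Bigl\{s,\ \frac n{ms\log p}\Bigr\}^{1/2}.
$$
It therefore matches the centralized lasso in $\ell_\infty$ for all $m\lesssim n/(s\log p)$. When $m\lesssim n/(s^2\log p)$, it beats every centralized convex M-estimator by a factor $\sqrt s$.

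## 4. Nonconvex losses and penalties

We now drop convexity. Let $\hat\beta$ be any measurable choice of
$$
\hat\beta\in\arg\min_\beta\ \mathcal L(y-X\beta)+R(\beta),\tag{4.1}
$$
where $\mathcal L:\mathbf R^N\to[0,\infty)$ has a 1-Lipschitz gradient and $R:\mathbf R^p\to[0,\infty]$ is any function that is finite somewhere. Neither depends on the data.

**Definition 4.1.** Let $\psi=\nabla\mathcal L(y-X\hat\beta)$. The fit *leaves a fraction $\eta$ of the noise* if
$$
\epsilon^T\psi\ge\eta\|\epsilon\|_2\max\{\|\epsilon\|_2,\|\psi\|_2\}.\tag{4.2}
$$

For $\mathcal L=\frac12\|\cdot\|_2^2$, the vector $\psi$ is the residual, and (4.2) holds whenever
$$
\|X(\hat\beta-\beta^*)\|_2\le(1-2\eta)\|\epsilon\|_2.\tag{4.3}
$$
So it suffices that the fitted values estimate $X\beta^*$ slightly better than $y$ does. For the Huber and Tukey losses, (4.2) holds with high probability for a fixed $\eta>0$ if $\|X(\hat\beta-\beta^*)\|_2=o(\sqrt N)$.

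**Theorem 4.2.** *Let $\eta\in(0,1]$, $s\ge2$, $p\ge3N$ and $s\log\frac pN\le c\eta^2N$. There is a distribution on $\mathcal P$, depending only on $N,p,s,\eta$, such that when $(\beta^*,\Sigma)$ is drawn from it, every estimator (4.1) satisfies*
$$
\mathbf{Pr}\Bigl(\text{(4.2) holds and }\|\hat\beta-\beta^*\|_\infty\le c\eta^2\Bigl(\frac sN\log\frac pN\Bigr)^{1/2}\Bigr)\le C\Bigl(\frac Np\Bigr)^{c\eta^2}.
$$

*Proof.* We couple many problems so that accuracy on one of them forces its optimal value to exceed that of another. Two problems then cannot both be solved accurately. Set
$$
k=s-1,\quad M=\lfloor p/2\rfloor,\quad h^2=\frac k{8N}\log\frac pN,\quad\vartheta=\frac\eta{100},\quad t=\vartheta h,\quad\omega=\vartheta t.
$$
For small $c$, the hypotheses give $h\le\vartheta$ and $k\le p/4$.

*The coupling.* Let $Z\in\mathbf R^{N\times(p-M)}$ and $\epsilon,g_0,\dots,g_M\in\mathbf R^N$ be independent and standard Gaussian. Index the columns of $Z$ by $M+1,\dots,p$, and let $S$ be an independent, uniformly random set of $k$ of these indices. Put
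$$
z=k^{-1/2}\sum_{i\in S}Z_i,\qquad x=-\tfrac12z+\tfrac{\sqrt3}2g_0,\qquad u=\epsilon+hz,\qquad y=u+tx.
$$
For $j\in[M]$, let $X^j$ be $[g_1,\dots,g_M,Z]$ with $g_j$ replaced by $x$. Write $\alpha=k^{-1/2}\mathbf 1_S$. Given $S$, the data $(X^j,y)$ follow the linear model with
$$
\beta^*=te_j+h\alpha,\qquad\Sigma=I-\tfrac12(e_j\alpha^T+\alpha e_j^T),
$$
and this pair lies in $\mathcal P$. The distribution in the theorem takes $j$ and $S$ uniform.

Let $F_j$ be the optimal value of (4.1) on $(X^j,y)$. Let $\mathcal E_j$ be the event that, on these data, (4.2) holds and $\|\hat\beta-\beta^*\|_\infty<\omega$. We will show that for $j\ne l$,
$$
\mathbf{Pr}(\mathcal E_j\cap\{F_l\ge F_j\})\le C(N/p)^{c\eta^2}.\tag{4.4}
$$

Let $U$ consist of the $p-2$ columns shared by $X^j$ and $X^l$. For $\beta\in\mathbf R^p$, let $\gamma$ be its coefficients on these columns and let $\delta=(\beta_j-t,\beta_l)$. Then
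$$
\begin{aligned}
y-X^j\beta&=u-\delta_1x-\delta_2g_l-U\gamma,\\
y-X^l\beta&=u+(t-\delta_2)x-(t+\delta_1)g_j-U\gamma.
\end{aligned}
$$

*Four auxiliary problems.* For $\nu\in\{-\omega,\omega\}^2$, let $u_\nu=u-\nu_1x-\nu_2g_l$. Let $K_\nu$ be the open set of $\beta$ such that $\|\delta\|_\infty<\omega$ and $\psi=\nabla\mathcal L(u_\nu-U\gamma)$ satisfies
$$
u_\nu^T\psi>\tfrac\eta2\sqrt N\,B(\psi),\qquad B(\psi):=\max\{\sqrt N,\|\psi\|_2\}.\tag{4.5}
$$
Let $G_\nu$ be the infimum of $\mathcal L(u_\nu-U\gamma)+R(\beta)$ over $K_\nu$. If $G_\nu<\infty$, choose $\beta^\nu\in K_\nu$ with value at most $G_\nu+\omega^2N$, and let $\psi_\nu$ be the corresponding gradient. Otherwise set $\psi_\nu=0$.

To make the choice measurable, fix a countable dense subset of the graph of $R$ and take its first eligible point. Then $\psi_\nu$ is a function of $(u_\nu,U)$ alone. The next lemma says that such a function cannot tell $z$ from fresh noise.

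**Lemma 4.3.** *Let $Z,S,z$ be as above and $q=p-M-k+1$. Let $\xi\sim\mathcal N(0,I_N)$ be independent of $(Z,S)$, and let $b^2\le k$. Let $v$, with $\|v\|_2\le1$, be a function of $(\xi+bz,Z)$ and of randomness independent of $(\xi,Z,S)$. Then for every $T\ge0$,*
$$
\mathbf{Pr}\bigl(|v^T(z-b\xi)|>2T\sqrt k\bigr)\le2e^{-T^2/4}+3\bigl(Ne^{Nb^2/k}/q\bigr)^{1/2}.
$$

For $w\in\{x,g_j,g_l\}$, write $w=\lambda_wu_\nu+w^\perp$, where $\lambda_w$ is the population regression coefficient. If $\sigma^2\in[1,1+4h^2]$ is the variance of an entry of $u_\nu$, then
$$
\lambda_x=-(h/2+\nu_1)/\sigma^2,\qquad\lambda_{g_j}=0,\qquad\lambda_{g_l}=-\nu_2/\sigma^2.
$$
The vector $u_\nu$ is a multiple of $\xi+bz$, where $|b|\le2h$ and $\xi$ is a standard Gaussian combination of $\epsilon,g_0,g_l$. It follows that $w^\perp=a_1(z-b\xi)+a_2g'$, where $|a_1|,|a_2|\le1$ and $g'$ is standard Gaussian and independent of $(u_\nu,U)$.

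Apply Lemma 4.3 with $T\sqrt k=\vartheta h\sqrt N$, noting that $q\ge p/4$ and $e^{Nb^2/k}\le(p/N)^{1/2}$. With a Gaussian tail bound for $g'$, we get
$$
|\psi_\nu^Tw^\perp|\le3\vartheta h\sqrt N\|\psi_\nu\|_2\tag{4.6}
$$
except with probability $9(N/p)^{\vartheta^2/32}$.

We work on the event that (4.6) holds for all twelve pairs $(\nu,w)$, that the matrix $[z,\epsilon,g_0,g_j,g_l]$ has operator norm at most $2\sqrt N$, and that $\|\epsilon\|_2\ge(1-\vartheta)\sqrt N$. The last two conditions fail with probability at most $Ce^{-c\vartheta^2N}$. Since $\vartheta^2N\ge h^2N\ge\frac18\log\frac pN$, the whole event fails with probability at most $C(N/p)^{c\eta^2}$. Suppose $\mathcal E_j$ also occurs.

*From problem $j$ to an auxiliary problem.* Let $\hat\beta$ be the estimate on $(X^j,y)$, with components $\hat\delta,\hat\gamma$ and gradient $\psi$. Its auxiliary residual $u_\nu-U\hat\gamma$ differs from $y-X^j\hat\beta$ by
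$$
d_\nu=(\hat\delta_1-\nu_1)x+(\hat\delta_2-\nu_2)g_l,\qquad\|d_\nu\|_2\le6\omega\sqrt N.
$$
Since $\hat\delta$ is a convex combination of the four points $\nu$, one of them has $\psi^Td_\nu\le0$. Fix this $\nu$ and let $\psi'=\nabla\mathcal L(u_\nu-U\hat\gamma)$. We have $\|\psi'-\psi\|_2\le6\omega\sqrt N$ and $\|u_\nu-\epsilon\|_2\le4h\sqrt N$. By (4.2),
$$
u_\nu^T\psi'\ge\bigl(\eta(1-\vartheta)^2-12\omega-4h\bigr)\sqrt N\,B(\psi')>\tfrac\eta2\sqrt N\,B(\psi').
$$
Thus $\hat\beta\in K_\nu$, and the smoothness of $\mathcal L$ gives
$$
G_\nu\le F_j+\psi^Td_\nu+\tfrac12\|d_\nu\|_2^2\le F_j+18\omega^2N.\tag{4.7}
$$

*From the auxiliary problem to problem $l$.* We evaluate the objective of problem $l$ at $\beta^\nu$, and now let $\delta$ refer to this point. Its residual differs from its auxiliary residual by
$$
d=(t+\nu_1-\delta_2)x-(t+\delta_1)g_j+\nu_2g_l,\qquad\|d\|_2\le4t\sqrt N.
$$
Substitute $w=\lambda_wu_\nu+w^\perp$ for each of the three vectors. The resulting coefficient of $u_\nu$ is
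$$
-\bigl((t+\nu_1-\delta_2)(h/2+\nu_1)+\nu_2^2\bigr)/\sigma^2\le-th/3.
$$
By (4.5) and (4.6),
$$
\psi_\nu^Td\le-\bigl(\tfrac\eta6-7\vartheta\bigr)th\sqrt N\,B(\psi_\nu)\le-\bigl(\tfrac\eta6-7\vartheta\bigr)thN.
$$
Smoothness and (4.7) now give
$$
F_l\le G_\nu+\omega^2N+\psi_\nu^Td+8t^2N\le F_j-\bigl(\tfrac\eta6-16\vartheta\bigr)thN<F_j.
$$
This proves (4.4).

*Conclusion.* Applying (4.4) to both orderings of $j$ and $l$ gives $\mathbf{Pr}(\mathcal E_j\cap\mathcal E_l)\le\varepsilon:=C(N/p)^{c\eta^2}$. Let $Y=\frac1M\sum_j\mathbf 1_{\mathcal E_j}$. Then $(\mathbf EY)^2\le\mathbf EY^2\le\frac1M\mathbf EY+\varepsilon$, so $\mathbf EY\le\frac1M+\sqrt\varepsilon$. Since $\omega=\vartheta^2h$, this is the stated bound. ∎

The hard distribution does not depend on the estimator, so a union bound shows that tuning does not help.

**Corollary 4.4.** *With a smaller constant $c$, Theorem 4.2 also holds when $\hat\beta$ is selected from a fixed list of at most $(p/N)^{c\eta^2}$ estimators of the form (4.1). The selection may use the data and $\beta^*$.*

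This covers best subset selection, the lasso, and the global SCAD and MCP estimators, with cross-validation over such a list.

## 5. Debiasing with a constraint set

Condition (4.2) cannot be removed. For an $N$-dimensional subspace $V\subset\mathbf R^p$ with orthogonal projection $P_V$, and a point $w\in V$, we identify $(V,w)$ with the affine space
$$
A=\{\beta:P_V\beta=w\}.
$$
The interpolators $\{\beta:X\beta=y\}$ form such a space, with $V$ the row space of $X$ and $w=X^\dagger y$. We use the metric $\|P_V-P_{V'}\|_{\mathrm{op}}+\|w-w'\|_2$. "Almost every" refers to the uniform measure on subspaces and Lebesgue measure on each $V$.

An *interpolation rule* is a Borel map $T$ with $T(A)\in A$. We show that every such rule is, approximately, least squares over a fixed set. The set is built from the following theorem on prescribed projections.

**Lemma 5.1** (Falconer, 1986). *Let $1\le N<p$, and let $G_V\subset V$ be sets for which $\{(V,w):w\in G_V\}$ is Borel. There is a Borel set $F\subset\mathbf R^p$ such that, for almost every $V$, the sets $P_VF$ and $G_V$ differ by a null subset of $V$.*

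We need a version that also controls where the set lies.

**Lemma 5.2.** *Let $\mathcal V$ be a Borel set of subspaces and let $O\subset\mathbf R^p$ be open. There is a Borel set $E\subset O$ such that $P_VO\setminus P_VE$ is null for almost every $V\in\mathcal V$, and $P_VE$ is null for almost every $V\notin\mathcal V$.*

**Theorem 5.3.** *Let $1\le N<p$, let $T$ be an interpolation rule, and let $A$ be random with an absolutely continuous law. For every $\varepsilon>0$ there is a compact set $K\subset\mathbf R^p$ such that, with probability at least $1-\varepsilon$, the set $K\cap A$ is nonempty and lies within Euclidean distance $\varepsilon$ of $T(A)$.*

*Proof.* By Lusin's theorem, $T$ is continuous on a compact set $\mathcal C$ of probability greater than $1-\varepsilon/2$. Let $D=\max_{\mathcal C}\|T\|_2$. Choose $\delta\le\varepsilon/2$ so that spaces in $\mathcal C$ at distance at most $\delta$ have values of $T$ at distance at most $\varepsilon/2$. Let $r=\delta/(D+2)$.

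Partition the subspaces into finitely many Borel sets $\mathcal V_i$ of diameter at most $r$. Let $O_i$ be the union of the open balls of radius $r$ around the points $T(A')$, where $A'=(V',w')\in\mathcal C$ and $V'\in\mathcal V_i$.

Suppose $A=(V,w)\in\mathcal C$, $V\in\mathcal V_i$ and $\beta\in A\cap O_i$. Then $\|\beta-T(A')\|_2<r$ for some such $A'$, and
$$
\|w-w'\|_2=\|P_V\beta-P_{V'}T(A')\|_2\le r+rD.
$$
So $A$ and $A'$ are within distance $\delta$, and
$$
\|\beta-T(A)\|_2\le r+\varepsilon/2\le\varepsilon.\tag{5.1}
$$

Apply Lemma 5.2 to each pair $(\mathcal V_i,O_i)$ to obtain $E_i$, and let $E=\bigcup_iE_i$. The spaces that meet $E_i$ form an analytic set, so Fubini's theorem applies. Almost every $A\in\mathcal C$ with $V\in\mathcal V_i$ meets $E_i$, because $w=P_VT(A)\in P_VO_i$, and misses every other $E_l$. By (5.1), $A\cap E$ is then nonempty and within $\varepsilon$ of $T(A)$.

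The Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1) gives a measurable choice of a point of $A\cap E$ for these $A$. The law of this point is inner regular. Hence some compact $K\subset E$ contains it, outside a further event of probability at most $\varepsilon/2$. ∎

It remains to debias using only $A$, which does not determine $X^TX$. We do so by working with the whitened data $(P_V,w)$, as in the preconditioning of Jia and Rohe (2015). Put
$$
r_\infty=\Bigl(\frac{\log p}N\Bigr)^{1/2}+\frac{s\log p}N,\qquad r_2=\sqrt s\,r_\infty+\Bigl(\frac Np\Bigr)^{1/2}.
$$

**Lemma 5.4.** *If $p\ge4N$ and $s\log p\le cN$, there is an interpolation rule $T$ such that, under (A1)–(A3) and with probability at least $1-C/p$,*
$$
\|T(A)-\beta^*\|_\infty\le Cr_\infty\quad\text{and}\quad\|T(A)-\beta^*\|_2\le Cr_2.
$$

**Theorem 5.5.** *Let $p\ge4N$ and $s\log p\le cN$. There is a compact set $K\subset\mathbf R^p$, depending only on $N,p,s$, with the following property. Under (A1)–(A3), with probability at least $1-C/p$, every minimizer $\hat\beta$ of $\|y-X\beta\|_2$ over $K$ satisfies*

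1. *$X\hat\beta=y$,*
2. *$\|\hat\beta-\beta^*\|_\infty\le Cr_\infty$,*
3. *$\|\hat\beta-\beta^*\|_2\le Cr_2$.*

*Proof.* Apply Theorem 5.3 to the rule in Lemma 5.4, with $(X,y)$ standard Gaussian. The law of $A$ is absolutely continuous, since $V$ is uniform and $w$ has a density on $V$ given $X$.

The laws of $(X,y)$ under $\mathcal P$ are centered Gaussians whose covariances lie in a compact set of positive definite matrices. They are therefore uniformly absolutely continuous with respect to the standard Gaussian law. Choose $\varepsilon\le r_\infty$ so small that the exceptional event of Theorem 5.3 has probability at most $1/p$ under all of them. Outside this event, the minimizers are exactly the points of $K\cap A$, and they lie within $\varepsilon$ of $T(A)$. ∎

**Remark 5.6.** When $s^2\log p\lesssim N$ and $p\ge N^2$, this estimator attains the minimax rates in both $\ell_\infty$ and $\ell_2$. Its in-sample error is exactly $\|\epsilon\|_2$, so the threshold in (4.3) is sharp. Part 3 shows that (4.2) cannot be replaced by an assumption of $\ell_2$ accuracy.

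## 6. Summary and discussion

In the $\ell_\infty$ norm, the centralized regularized M-estimator is a weaker benchmark than it appears. When $p$ is large relative to $N$, no convex M-estimator improves on the $\ell_\infty$ rate that the lasso inherits from its $\ell_2$ bound. A nonconvex penalty can improve on it only by violating (4.2), and some penalties do so. The thresholded average of debiased lassos, by contrast, attains the minimax $\ell_\infty$ rate with small prediction error and one round of communication.

Some lower bound on $p$ is necessary, since ordinary least squares attains the rate $(\log p/N)^{1/2}$ when $p\le N/2$. Theorem 4.2 applies once $p/N$ exceeds a constant depending on $\eta$, and it matches Lemma 2.2 when $p\ge N^{1+a}$. Theorem 3.1 needs $p\ge4sN$, and we have not determined the best rate of convex M-estimators between $N$ and $sN$.

Our lower bounds concern global minimizers. They do not cover penalties or constraints built from the whole design. Finally, Theorem 5.5 is an existence result, and we make no claim that least squares over $K$ can be computed efficiently.

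## Appendix A. Proofs of Lemmas

*Proof of Lemma 3.2.* Let $F_0=\inf_\gamma\Psi(Z\gamma,(0,\gamma))$, which does not depend on $x$. The set
$$
D=\{(w,b):\Psi(w+Z\gamma,(b,\gamma))<F_0\text{ for some }\gamma\}
$$
is convex and does not contain the origin. Hence some nonzero $(v,v_0)$ satisfies $v^Tw+v_0b\ge0$ on $D$.

Now let $x$ be as in the statement. A closed convex function with a nonempty bounded set of minimizers has compact sublevel sets, so $F_0$ is either $+\infty$ or attained. No minimizer has $\hat\beta_1=0$, so the minimum of (3.1) is less than $F_0$. Therefore $(\hat\beta_1x,\hat\beta_1)\in D$. ∎

*Proof of Lemma 3.3.* We use Chevet's inequality (Gordon, 1985). For a standard Gaussian matrix $G$ with at most $N$ rows, a standard Gaussian vector $g$ and a bounded set $H$,
$$
\mathbf E\sup_{w\in H}\|Gw\|_2\le\mathbf E\sup_{w\in H}g^Tw+\sqrt N\sup_{w\in H}\|w\|_2.\tag{A.1}
$$

Let $\bar y=y_0/\|y_0\|_2$, $\xi=Z^T\bar y$ and $a=\tau\|y_0\|_2/\sqrt k$. Let $G=(I-\bar y\bar y^T)Z=(I-\bar y\bar y^T)W$. Given $y_0$, the matrix $G$ is standard Gaussian on $\bar y^\perp$ and independent of $(\alpha,\xi)$. Given $(y,Z)$, the blocks of $\alpha$ are therefore independent. For $i$ in a block $I$,
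$$
\pi_i:=\mathbf{Pr}(\alpha_i\ne0\mid y,Z)=\frac{\cosh(a\xi_i)}{\sum_{l\in I}\cosh(a\xi_l)}\le\frac{\cosh(a\xi_i)}q.
$$
Let $J$ be the nonzero position in the first block. Then $\mathbf E[\cosh(a\xi_J)\mid y_0]=e^{a^2/2}\cosh(a^2)\le e^{3a^2/2}$. Since $3\tau^2/k\le\frac14$,
$$
\mathbf E\|\pi\|_2^2=k\,\mathbf E\pi_J\le\frac kq\Bigl(1-\frac{3\tau^2}k\Bigr)^{-N/2}\le\frac kqe^{2N\tau^2/k}=\frac kN.\tag{A.2}
$$

Write $\alpha=\alpha'+\alpha''$, where $\alpha'$ keeps the coordinates with $\pi_i\le k/N$. For a unit vector $v$,
$$
|v^TW\alpha|\le|\bar y^TW\alpha|+|v^TG\alpha'|+|v^TG\alpha''|.
$$
The first term does not depend on $v$ and has mean at most 1.

For the second term, let $\Gamma=\mathbf E[\alpha'\alpha'^T\mid y_0,\xi]$. Its trace is at most 1. Each block has at most one nonzero entry and the blocks are conditionally independent, so the conditional covariance of $\alpha'$ is at most $I/N$. The conditional mean has squared norm at most $\|\pi\|_2^2/k$. Thus $\|\Gamma\|_{\mathrm{op}}\le1/N+\|\pi\|_2^2/k$. Uniformly in $v$, the conditional mean of the second term is at most $\|G\Gamma^{1/2}\|_{\mathrm{op}}$. By (A.1) and (A.2), this has expectation at most $1+\sqrt2$.

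The conditional mean of the third term is at most $k^{-1/2}\sum_{\pi_i>k/N}\pi_i|v^TG_i|$. Apply (A.1) to the box with half-widths $\pi_i\mathbf 1\{\pi_i>k/N\}$. The supremum over $v$ has expectation at most
$$
k^{-1/2}\,\mathbf E\Bigl[\frac Nk\|\pi\|_2^2+\sqrt N\|\pi\|_2\Bigr]\le2.
$$
The three bounds sum to $4+\sqrt2<6$. ∎

*Proof of Lemma 4.3.* The bound is trivial for $T<1$, so assume $T\ge1$. Let $\mu=b/\sqrt k$ and $f(a)=(|a|-T)_+$. Let $J$ be a uniformly random element of $S$. Since $z-b\xi=k^{-1/2}\sum_{i\in S}(Z_i-\mu\xi)$,
$$
\mathbf E\bigl(|v^T(z-b\xi)|-T\sqrt k\bigr)_+\le\sqrt k\,\mathbf Ef\bigl(v^T(Z_J-\mu\xi)\bigr).
$$
By Markov's inequality, the probability in the lemma is at most $\mathbf Ef(v^T(Z_J-\mu\xi))$.

Condition on the auxiliary randomness, on $S\setminus\{J\}$ and on the corresponding columns. Then $J$ is uniform on the $q$ remaining indices, and $v$ is a function of the remaining columns and $u'=\xi+\mu Z_J$.

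Let $\phi_a$ be the density of $\mathcal N(0,aI_N)$. Let $Q$ be the law under which $u'$ has density $\phi_{1+\mu^2}$ and is independent of the columns. Define
$$
L_i=\frac{\phi_1(u'-\mu Z_i)}{\phi_{1+\mu^2}(u')},\qquad\zeta_i=(1+\mu^2)Z_i-\mu u'.
$$
Then $\zeta_J=Z_J-\mu\xi$, and $L_i$ is the density, relative to $Q$, of the law given $J=i$. Hence
$$
\mathbf Ef(v^T\zeta_J)\le\mathbf E_Q\sup_{\|v\|_2\le1}\frac1q\sum_iL_if(v^T\zeta_i).\tag{A.3}
$$

Under the original law, $\zeta_J$ has density $\phi_{1+\mu^2}$ and is independent of $u'$. So for each fixed $v$,
$$
\mathbf E_Q[L_if(v^T\zeta_i)\mid u']\le\int_T^\infty e^{-a^2/4}\,da\le2e^{-T^2/4}.
$$
Under $Q$, the pairs $(L_i,\zeta_i)$ are i.i.d. given $u'$. The maps $a\mapsto L_if(a/L_i)$ are 1-Lipschitz and vanish at zero. By symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Section 4.2), with independent random signs $\sigma_i$, the right side of (A.3) is at most
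$$
2e^{-T^2/4}+\frac2q\mathbf E_Q\Bigl\|\sum_i\sigma_iL_i\zeta_i\Bigr\|_2\le2e^{-T^2/4}+2\Bigl(\frac{\mathbf E_QL_i^2\|\zeta_i\|_2^2}q\Bigr)^{1/2}.
$$

Given $J=i$, we have $\|\xi\|_2^2+\|Z_i\|_2^2=(\|u'\|_2^2+\|\zeta_i\|_2^2)/(1+\mu^2)$. Therefore
$$
L_i\,\phi_1(\xi)\phi_1(Z_i)=(1+\mu^2)^N\phi_1(\xi)\phi_{1+\mu^2}(\zeta_i).
$$
The map $(\xi,Z_i)\mapsto(\xi,\zeta_i)$ has unit Jacobian, so $\mathbf E_QL_i^2\|\zeta_i\|_2^2=N(1+\mu^2)^{N+1}\le2Ne^{N\mu^2}$. The lemma follows. ∎

*Proof of Lemma 5.2.* Apply Lemma 5.1 with $G_V=V$ for $V\in\mathcal V$ and $G_V=\emptyset$ otherwise. Let $E=(F+\mathbf Q^p)\cap O$. For almost every $V\notin\mathcal V$, the set $P_VE$ lies in a countable union of null sets.

Now fix $V$ for which $P_VF$ has full measure. The set $O$ is a countable union of open balls $B(a,r)$ with $B(a,3r)\subset O$. Suppose $Y=P_VB(a,r)\setminus P_VE$ has positive measure for one of them. Some ball of radius $r$ meets $F$ in a set $F'$ whose projection has positive measure.

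Choose $b\in B(a,r)$ and $f\in F'$ that project to density points of $Y$ and $P_VF'$, respectively. Then $P_V(F'+b-f)$ meets $Y$ in positive measure. By continuity of translation, so does $P_V(F'+d)$ for every rational $d$ close enough to $b-f$. For such $d$ we also have $F'+d\subset B(a,3r)$, and hence $F'+d\subset E$. This contradicts the definition of $Y$. ∎

*Proof of Lemma 5.4.* Given $A=(V,w)$, define $T(A)$ as follows, for large constants $C_1,C_2$.

1. Let $\check\beta$ minimize $\|w-P_V\beta\|_2$ over $s$-sparse vectors, with ties broken measurably.
2. Let $\theta_j$ be the point of least Euclidean norm in $\{\theta\in V:\|\theta-e_j\|_\infty\le C_1(\log p/N)^{1/2}\}$, or zero if the set is empty.
3. Set $\check\beta^d_j=\check\beta_j+\theta_j^T(w-\check\beta)$, and let $\check\beta^{ht}$ be $\check\beta^d$ hard-thresholded at $C_2r_\infty$.
4. Let $T(A)$ be the point of $A$ nearest to $\check\beta^{ht}$ in the strictly convex norm $\|\cdot\|_\star=\|\cdot\|_\infty/r_\infty+\|\cdot\|_2/r_2$.

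By standard Gaussian matrix bounds (Vershynin, 2010) and Lemma 2.2 of Lee et al. (2015), the following hold with probability at least $1-C/p$:

- all $N$ singular values of $X$ lie in $[c\sqrt p,C\sqrt p]$;
- $\|Xe_j\|_2$ and $\|X\Sigma^{-1}e_j\|_2$ are at most $C\sqrt N$ for all $j$;
- $\|X\Delta\|_2\ge c\sqrt N\|\Delta\|_2$ for all $2s$-sparse $\Delta$;
- $\frac1NX^TX\Sigma^{-1}e_j$ is feasible in step 2 for all $j$.

On this event, $\|\theta_j\|_2\le C(p/N)^{1/2}$. Write $w=P_V\beta^*+\zeta$, where $\zeta=X^\dagger\epsilon\in V$. Given $X$, the variable $a^T\zeta$ is centered Gaussian with standard deviation $\|(XX^T)^{-1}Xa\|_2$. Outside a further event of probability $C/p$,
$$
\|\zeta\|_\infty\le\frac{C\sqrt{N\log p}}p,\qquad\|\zeta\|_2\le C\Bigl(\frac Np\Bigr)^{1/2},\qquad\max_j|\theta_j^T\zeta|\le C\Bigl(\frac{\log p}N\Bigr)^{1/2}.
$$

Let $\Delta=\check\beta-\beta^*$. Optimality in step 1 gives
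$$
\frac{cN}p\|\Delta\|_2^2\le\|P_V\Delta\|_2^2\le2\zeta^T\Delta\le2\sqrt{2s}\,\|\zeta\|_\infty\|\Delta\|_2,
$$
so $\|\Delta\|_1\le Cs(\log p/N)^{1/2}$. Since $\theta_j\in V$,
$$
|\check\beta^d_j-\beta_j^*|=|(e_j-\theta_j)^T\Delta+\theta_j^T\zeta|\le Cr_\infty.
$$
For large $C_2$, thresholding removes every coordinate outside the support of $\beta^*$, so $\|\check\beta^{ht}-\beta^*\|_\star\le C$. The point $\beta^*+\zeta$ lies in $A$, and $\|\zeta\|_\star\le C$. By step 4,
$$
\|T(A)-\beta^*\|_\star\le2\|\check\beta^{ht}-\beta^*\|_\star+\|\zeta\|_\star\le C.\qquad∎
$$
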